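# A Sharp Exploration Threshold for Q-Learning from Uniform Play in Large Coordination Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study continuous-time Q-Learning in random games with a fixed number of players, $N\to\infty$ actions each, and Gaussian payoffs with correlation parameter $\Gamma>0$. Mean-field theory predicts that a constant scaled exploration rate makes learning converge to a spread-out equilibrium in which few actions are extinct. For learning started at or near uniform play, we prove that the critical rate instead diverges. It is the solution $T_*\sim\sqrt{2\ln N}/\ln\ln N$ of
$$T_*\ln\frac{T_*^2}{e\Gamma}=\sqrt{2\ln N},$$
and the transition has relative width $o(1/\ln\ln N)$. Above the transition, learning converges to a nearly uniform Quantal Response Equilibrium. Below it, one action runs away and at some time reaches probability $N^{-o(1)}$, or $1-o(1)$ when there are two players. For identical payoffs and positive exploration we also describe the limit below the transition. From almost every such start, only a bounded number of actions survive, and the players earn a constant fraction of the largest payoff in the game.

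## 1 Introduction

Agents who learn to coordinate must decide how much to explore. Too little exploration commits them to whichever actions look good first, while too much prevents them from coordinating at all. Random games make this trade-off a precise question. One draws the payoffs once, lets the agents run Q-Learning, and asks how the outcome depends on the exploration rate when the action sets are large.

Chan, de Keijzer, Galla, Leonardos and Ventre (2025) asked this question for positively correlated payoffs. Their generating-functional calculation predicts a critical scaled rate $T_{\rm crit}$ that does not depend on the number $N$ of actions. Above it, learning should converge to a unique fixed point. At that point a small positive fraction of the actions, typically below one per cent, should have probability $o(1/N)$. They named this effect *asymptotic extinction*.

We determine the critical rate rigorously for learning that starts near uniform play. The answer differs from the prediction because of the few actions with the highest initial payoffs. The mean-field solution assigns these actions probability zero. In the actual dynamics they reinforce themselves through the responses of the other players, and no constant exploration rate holds them back.

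**Related Work and Our Contribution.** The model is due to Galla and Farmer (2013) and Sanders, Farmer and Galla (2018). Their analysis is non-rigorous, as is the recent one of Chan and Galla (2026) for many players with two actions each. Rigorous sufficient exploration rates are known for general games (Hussain, Belardinelli and Piliouras 2023) and for random networks (Leonte et al. 2025). Convergence in potential games was studied by Leonardos and Piliouras (2022). These results do not locate the transition in the many-action limit.

We prove two theorems.

- Theorem 1 gives a sharp threshold between convergence to nearly uniform play and the runaway of one action. It holds for every fixed number of players and every $\Gamma>0$.
- Theorem 2 shows that, for identical payoffs, extinction from almost every near-uniform start is all or nothing. Outside the transition window, the extinct fraction tends to zero or to one.

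The closest rigorous precedent we know is the feasibility threshold $\sqrt{2\ln n}$ for random Lotka–Volterra systems (Bizeul and Najim 2021; Clenet, El Ferchichi and Najim 2022). It too is set by a Gaussian extreme value, although it concerns a static linear system. Our dynamical argument is a quantitative form of the cavity method (Mézard, Parisi and Virasoro 1987). Using second-order conditions to bound the support of a random local maximum goes back to Kingman; see Pittel (2017).

## 2 Preliminaries

**Multiplayer normal form games.** There are $p\ge2$ players with $N$ actions each. Player $i$ receives $\Pi(\mathbf a)_i$ at the action profile $\mathbf a$. For a profile $x=(x^1,\dots,x^p)$ of mixed strategies, action $a$ gives player $i$ the expected payoff
$$R^i_a(x)=\sum_{\mathbf a:\,a_i=a}\Pi(\mathbf a)_i\prod_{j\ne i}x^j_{a_j}.$$

**Constructing payoff matrices.** Payoffs at different profiles are independent. At one profile they are jointly Gaussian, with mean zero, variance one and pairwise correlation $\Gamma/(p-1)$. We fix $p$ and $\Gamma\in(0,p-1]$. The case $\Gamma=p-1$ is that of identical payoffs.

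**Q-Learning and the scaling of $T$.** We write the continuous Q-Learning equations (Sato and Crutchfield 2003) in terms of logits $u$:
$$\dot u^i_a=N^{(p-1)/2}R^i_a(x)-Tu^i_a,\qquad x^i_a=\frac{e^{u^i_a}}{\sum_be^{u^i_b}}.\tag{1}$$
Here $T$ is the scaled exploration rate that appears in the effective dynamics of Chan et al. The unscaled rate is $\tilde T=TN^{-(p-1)/2}$. For $T>0$, the fixed points are the *Quantal Response Equilibria* (QRE), the profiles with $x^i_a\propto\exp(R^i_a(x)/\tilde T)$.

**Definition 1.** A start $u(0)$ is *near-uniform* if it is independent of the game and $|u^i_a(0)|\le1/\ln N$ for all $i,a$.

This includes the usual initialisation of all Q-values at zero. We write w.h.p. for "with probability tending to one as $N\to\infty$". The rate $T$ may depend on $N$.

### Analytic Background

This subsection is motivation and is not used in the proofs. In the mean-field theory, the weight $X=Nx$ of an action solves $X=Ke^{bz+aX}$, where $z$ is a standard Gaussian field. Chan et al. observed that for $\Gamma>0$ this equation has no solution beyond a fold at
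$$z_{\rm crit}=-\frac{1+\ln(aK)}{b}.$$
They set $X=0$ for $z\ge z_{\rm crit}$.

For large $T$ their parameters are $K\approx1$, $b\approx1/T$ and $a\approx\Gamma/T^2$. Hence $z_{\rm crit}\approx T\ln(T^2/(e\Gamma))$. The largest field in a finite game is about $\sqrt{2\ln N}$, which suggests the following definition.

**Definition 2.** The *critical exploration rate* $T_*=T_*(N,\Gamma)$ is the unique solution $T_*>\sqrt{e\Gamma}$ of
$$T_*\ln\frac{T_*^2}{e\Gamma}=\sqrt{2\ln N}.\tag{2}$$

## 3 Beyond the Mean-Field Fixed Point

### The Critical Exploration Rate

**Theorem 1.** *Fix $p\ge2$, $\Gamma\in(0,p-1]$ and $\varepsilon\in(0,1)$. Run (1) from a near-uniform start.*

*(a) If $T\ge(1+\varepsilon/\ln\ln N)\,T_*$, then w.h.p. the trajectory converges to a linearly stable QRE. At all times:*

- *every action has probability at most $T_*^2/(\Gamma N)$;*
- *all but $o(N)$ actions have probability $(1+o(1))/N$;*
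- *every player's expected payoff is $O(N^{-(p-1)/2})$.*

*(b) If $0\le T\le(1-\varepsilon/\ln\ln N)\,T_*$, then w.h.p. some action reaches probability at least $N^{-\varepsilon}$ within time $o(1)$. If $p=2$, it reaches probability at least $1-\varepsilon$ within time $o(1)$.*

Thus the largest probability ever given to an action jumps from $N^{-1+o(1)}$ to $N^{-o(1)}$ at $T_*$. Part (b) covers every fixed $T$.

The proof deletes the actions with the largest fields and shows that the remaining game stays near uniform play. Each deleted action, once reinserted, obeys a scalar equation with positive feedback. This equation has a barrier above $T_*$ and blows up below it. We then show that one action blows up well ahead of the others, and follow it beyond the range of the scalar equation. The details are in the Appendix.

### Asymptotic Extinction

With identical payoffs, the concentration of play is permanent.

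**Theorem 2.** *For each $p\ge2$ there are constants $K,c>0$ with the following property. Let $\Gamma=p-1$, fix $\varepsilon\in(0,1)$, and let $0<T\le(1-\varepsilon/\ln\ln N)\,T_*$. Draw a near-uniform start from any distribution with a density. Then w.h.p. (1) converges to a QRE at which:*

- *each player has at most $K$ actions that together carry probability at least $1-\exp(-N^{1/3})$;*
- *the common expected payoff is at least $c\sqrt{\ln N}$.*

The runaway raises the potential of the game above its value at every spread-out profile. We prove that any critical point with such a high potential and no unstable direction is concentrated on boundedly many actions. Table 1 combines the two theorems.

| Exploration rate | Surviving actions per player | Extinct fraction | Payoff |
|---|---|---|---|
| Above the window | $(1-o(1))N$ | $\to0$ | $O(N^{-(p-1)/2})$ |
| Positive, below the window | at most $K$ | $\to1$ | $\Theta(\sqrt{\ln N})$ |

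*Table 1: The limit of Q-Learning for identical payoffs, from a near-uniform start with a density.*

**Discussion.** For identical payoffs, Theorem 2 rules out the predicted phase in which all trajectories converge to a fixed point with few extinct actions. It does so at every constant $T>0$. The mean-field stability criterion contains a sign of this. It averages $|T/X-\Gamma q^{p-2}\chi|^{-2}$ over the field $z$, where $q$ and $\chi$ are mean-field order parameters. This quantity has order $(z_{\rm crit}-z)^{-1}$ near the fold, so its average diverges logarithmically.

Chan et al. also asked which exploration rate maximises utility. The largest payoff in the game is w.h.p. at most $\sqrt{2p\ln N}$. In the setting of Table 1, every positive rate below the window is therefore optimal up to a constant factor. Every rate above it earns a vanishing payoff.

**Comparison with earlier numerical results.** The rate $T_*$ grows very slowly. For $\Gamma=1$, equation (2) gives about $2.7$ at $N=50$ and $3.5$ at $N=10^6$. Our theorems are asymptotic, so these values are only illustrative. They suggest why simulations with a few hundred actions are consistent with a constant threshold.

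## 4 Conclusion

In large coordination games, whether Q-Learning stays near uniform play is decided by the actions with the most extreme payoffs. The required exploration rate is given by (2) and diverges with $N$. For identical payoffs, the same rate separates negligible extinction from the survival of boundedly many actions.

Three questions remain open here. For $0<\Gamma<p-1$ we prove the runaway, but not what happens after it. We do not describe the transition window. Finally, our results concern near-uniform starts, and we do not claim that the QRE in Theorem 1(a) is the only one.

# Appendix

The proofs appear in the following order.

1. Notation and typical games.
2. The linearised dynamics.
3. Derivation of the single-action equation.
4. Convergence above the threshold.
5. Escape of one action below the threshold.
6. The runaway.
7. Identical payoffs.

## A.1 Notation and typical games

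Write $\lambda=T_*$, $\ell=\sqrt{2\ln N}$ and $u_*=\ln(\lambda^2/\Gamma)$. Then $\ell=\lambda(u_*-1)$ and $u_*\sim\ln\ln N$. Set
$$\theta=\min(\varepsilon/2,1/30),\qquad\theta'=\theta/100,\qquad\kappa=\theta'/10^4,\qquad\delta=\lambda^{-\kappa}.$$
We call the cases (a) and (b) of Theorem 1 the *upper* and *lower* regimes. We condition on $u(0)$ and take $N$ large.

Constants $C,c$ depend only on $p,\Gamma,\varepsilon$. We write $a\asymp b$ if $cb\le a\le Cb$, and $a\lesssim b$ if $a\le(\ln N)^Cb$. The symbol $\tilde O(b)$ denotes a term of Euclidean norm $\lesssim b$.

Let $\mathcal I$ be the set of all $pN$ actions. For $v\in\mathbb R^{\mathcal I}$, $|v|$ is the Euclidean norm, $|v|_r$ is the $\ell^r$ norm, and $\|v\|=|v|/\sqrt N$. We call $v$ *bounded* if $\|v\|\le C$. The vector $v_B$ agrees with $v$ on $B$ and vanishes elsewhere, and $v^j$ is the restriction to player $j$.

Put $X=Nx$. For an array $G$ distributed as $\Pi$, define
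$$g^i_a(X)=N^{-(p-1)/2}\sum_{\mathbf a:\,a_i=a}G(\mathbf a)_i\prod_{j\ne i}X^j_{a_j}.$$
Let $M(X)$ be the Jacobian of $g$, and let $M_0=M(\mathbf1)$. With $\beta=1/\max(T,\lambda)$ and $\rho=\beta T\in[0,1]$, consider
$$\dot u=-\rho u+\beta\,[z+g(X)-g(\mathbf1)].\tag{A.1}$$

**Lemma 1.** *One can choose $G$ and an independent standard Gaussian vector $z$ so that (1) and (A.1) induce the same flow on strategy profiles. One time unit of (A.1) is $\beta$ time units of (1).*

*Proof.* Let $h$ be the map $g$ built from $\Pi$. Let $\mathsf P$ project each player's payoff array orthogonally onto the additive arrays $\sum_jf_j(a_j)$. With $\Pi'$ an independent copy of $\Pi$, put $G=(I-\mathsf P)\Pi+\mathsf P\Pi'$. Then $G$ has the law of $\Pi$ and is independent of $\mathsf P\Pi$, which determines $h(\mathbf1)$.

The array $G-\Pi$ is additive. On strategy profiles, $h(X)-h(\mathbf1)$ and $g(X)-g(\mathbf1)$ therefore differ only by a constant for each player. Such constants do not affect $x$.

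The covariance of $h(\mathbf1)$ is the identity within a player and is constant between two players. Centre $h(\mathbf1)$ within each player and add fresh independent $\mathcal N(0,1/N)$ means. This gives $z$. ∎

We work with (A.1) from now on. Define
$$\phi(t)=\int_0^te^{-\rho s}ds,\qquad\bar u(t)=\beta\phi(t)z,$$
$$S=\{\alpha:z_\alpha\ge(1-2\kappa)\ell\},\qquad H=\{\alpha:|z_\alpha|\ge\sqrt\lambda\}\supset S.$$
In the upper regime, let $t_1=\ln^2N$. In the lower regime, let $t_1$ be the largest $t\le\sqrt{u_*}$ with $\phi(t)\le1+\kappa$. In both regimes $\phi\le1+\kappa$ on $[0,t_1]$.

**Lemma 2.** *The following hold w.h.p.*

*(i) $|z|_\infty\le\ell$, $\max_\alpha z_\alpha\ge\ell-1$, $\|z\|\le C$, $|\langle z,\mathbf1^j\rangle|\le N^{2/3}$, $\#S\le N^{4\kappa}$ and $\#H\le Ne^{-\lambda/3}$.*

*(ii) The entries of $G$ and $\Pi$ are $O(\sqrt{\ln N})$. Each player's array, as a $p$-linear form, is at most $C\sqrt N$ on unit vectors. Hence, for bounded $Y,Y'$,*
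$$|g(Y)|\le C\sqrt N,\qquad\|M(Y)\|_{\rm op}\le C,\qquad\|M(Y)-M(Y')\|_{\rm op}\le C\|Y-Y'\|.\tag{A.2}$$

*(iii) For all $A\subset\mathcal I$ with $\#A\le Ne^{-\lambda/4}$, all $|s|\le1$ and all $j$, each of*
$$\|M(\mathbf1+sz)_{AA}\|_{\rm op},\qquad\|(M_0^2)_{AA}-\Gamma I\|_{\rm op},\qquad\|(M_0\mathbf1^j)_A\|$$
*is at most $C\lambda^{-2}$.*

*Proof.* Part (i) follows from Gaussian tail estimates and Markov's inequality. For (ii), take union bounds over the entries and over $1/(2p)$-nets of the $p$ unit spheres.

For (iii), fix unit vectors $v,v'$. If $Y$ is bounded and independent of $G$, then $\langle v,M(Y)v'\rangle$ is centred Gaussian with variance at most $C/N$. Given $z$, the same holds for each coefficient of the polynomial $s\mapsto\langle v,M(\mathbf1+sz)v'\rangle$.

In particular, $M_0^{\mathsf T}v$ and $M_0v'$ are jointly Gaussian vectors with covariances at most $CI/N$. By polarisation and Bernstein's inequality, $\langle v,M_0^2v'\rangle$ is within $\lambda^{-2}$ of its mean, except with probability $4e^{-cN/\lambda^4}$.

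An entry of $M_0$ joining two players has covariance $\Gamma/((p-1)N)$ with the transposed entry. So the diagonal player blocks of $\mathbb EM_0^2$ equal $\Gamma I$. Its other entries are $O(1/N)$.

Finally, the sets $A$ and $1/4$-nets of their unit spheres give $\exp(O(N\lambda e^{-\lambda/4}))$ choices. A union bound proves (iii). ∎

We assume these properties throughout.

## A.2 The linearised dynamics

For $B\subset\mathcal I$, define $X=\operatorname{sm}_B(u)$ as follows. It vanishes off $B$. On player $i$'s actions in $B$ it equals $e^{u_\alpha}/Z^i$, where the normaliser $Z^i$ makes these weights sum to $N$. The Jacobian is
$$D(X)v=X\circ v-\sum_j\bar v_jX^j,\qquad\bar v_j=\langle X^j,v\rangle/N,$$
where $\circ$ is the entrywise product.

The *$B$-game* is the system
$$\dot u_B=-\rho u_B+\beta\,[z+g(X)-g(\mathbf1_B)]_B,\qquad X=\operatorname{sm}_B(u),$$
started from $u(0)_B$. It depends only on $z_B$ and on the entries of $G$ at profiles contained in $B$. We use the sets $B=\mathcal I$, $S^c$ and $S^c\setminus\{b\}$.

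Let $\lambda\le\Lambda\le\lambda^2/\Gamma$ and $\phi(t_0)\le2$. The $B$-game is *$\Lambda$-tame* on $[0,t_0]$ if, throughout this interval,
$$|u_\alpha-\bar u_\alpha|\le\delta\quad(\alpha\in B\setminus S),\qquad e^{u_\alpha}\le\Lambda\quad(\alpha\in B).$$
Suppose $B\subset S^c$ and $t_0\le t_1$. Then $\bar u_\alpha\le(1-\kappa-2\kappa^2)(u_*-1)$ on $B$, so the first condition implies the second with $\Lambda=\lambda^{2-2\kappa}$. In this case we just say *tame*.

**Lemma 3.** *Let the $B$-game be $\Lambda$-tame. Put $A=H\cup B^c$ and $\omega=\sqrt{\Gamma\Lambda}$, and define the norm*
$$V(v)=\omega|v_A|+|(M_0v)_A|+\sqrt\delta\,|v|.$$
*Along the trajectory, with $M=M(X)$ and $D=D(X)$,*
$$Z^i=1+O(1/\lambda),\quad|(X-\mathbf1)_{A^c}|_\infty\le C\delta,\quad\|X-\mathbf1\|\le C/\lambda,\quad\|M_{AA}\|_{\rm op}\le C\delta/\lambda.\tag{A.3}$$
*Moreover, for every $v$,*
$$|(MDv-M_0v)_A|\le C\sqrt\delta\,V(v),\qquad V(MDv)\le(1+C\sqrt\delta)\,\omega V(v).\tag{A.4}$$

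*Proof.* Off $A$ we have $|u_\alpha|\le2\delta$. The coordinates in $A$ contribute at most $C\lambda^2e^{-\lambda/7}$ to the norms $\|\cdot\|$ of $(e^u)_B$, $\mathbf1$ and $\bar u$. Hence $\|X-\mathbf1\|\le C\delta$.

Integrating the dynamics and using (A.2) gives $\|(u-\bar u)_B\|\le C\delta/\lambda$. Off $A$, $e^{u_\alpha}=1+u_\alpha+O(\delta|u_\alpha|)$. It follows that $Z^i=1+O(\delta/\lambda)$ and $\|X-\mathbf1-\bar u\|\le C\delta/\lambda$. Together with (A.2) and Lemma 2(iii), this proves (A.3).

Write $Dv=v'+v''$ with $v'=(X\circ v)_A$. By (A.3),
$$|v'|\le(1+C/\lambda)\Lambda|v_A|,\qquad v''=v_{A^c}-\sum_j\bar v_j\mathbf1^j+O(\delta|v|),\qquad|\bar v_j|\le C|v|/\sqrt N.$$
Now use Lemma 2(iii), $\|M-M_0\|_{\rm op}\le C/\lambda$ and $\omega\le\lambda$:
$$\begin{aligned}|(MDv-M_0v)_A|&\le C\delta\,(\omega|v_A|+|v|),\\|(M_0MDv)_A|&\le(1+C/\lambda)\,\omega^2|v_A|+C|v|,\\|MDv|&\le C\omega^2|v_A|+C|v|.\end{aligned}$$
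Since $\omega\ge1/\delta$, these inequalities give (A.4). ∎

## A.3 Derivation of the single-action equation

Let $(B,L)$ be either $(S^c,S)$, or $(S^c\setminus\{b\},\{b\})$ for some $b\in S^c$. Quantities of the $B$-game carry a superscript $\circ$. Unmarked quantities belong to the $(B\cup L)$-game. Put $\Delta=(u-u^\circ)_B$.

Write $M(t)=M(X^\circ(t))$ and $D(t)=D(X^\circ(t))$. Let $P(t,s)$ be the propagator on $\mathbb R^{\mathcal I}$ of
$$\dot v=(-\rho+\beta M(t)D(t))v,$$
and put $J(t,s)=M(t)D(t)P(t,s)$. Since $D$ vanishes off $B$, the $B$-coordinates of this system evolve autonomously.

For $\alpha\in L$, with $Z^\circ$ the normaliser of its player, define
$$\begin{aligned}k_\alpha(t,s)&=(J(t,s)M(s)\mathbf e_\alpha)_\alpha/Z^\circ(s),\\\eta_\alpha(t)&=\beta\,[g_\alpha(X^\circ(t))-g_\alpha(\mathbf1_B)]-\beta^2\int_0^t(J(t,s)M(\mathbf1_B)\mathbf e_\alpha)_\alpha\,ds.\end{aligned}$$
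Given $B$, these functions do not depend on $z_L$. Also define the linear response
$$\hat\Delta(t)=\beta\int_0^t\big(P(t,s)[M(s)X_L(s)-M(\mathbf1_B)\mathbf1_L]\big)_B\,ds.$$

**Lemma 4.** *W.h.p. the following holds for all these pairs $(B,L)$ and all $t_0\le t_1$. Suppose that on $[0,t_0]$ the $B$-game is tame and $u_\alpha\le\theta\ln N$ for all $\alpha\in L$. Then on $[0,t_0]$ we have $|\Delta|_\infty\le N^{-1/3}$ and $|\Delta-\hat\Delta|\le N^{-1/3}$. For $\alpha\in L$,*
$$\dot u_\alpha=-\rho u_\alpha+\beta z_\alpha+\eta_\alpha(t)+\beta^2\int_0^tk_\alpha(t,s)e^{u_\alpha(s)}ds+O(N^{-1/3}),\tag{A.5}$$
*where $|\eta_\alpha|\le\lambda^{-1/2}$ and*
$$k_\alpha(t,s)=e^{-\rho(t-s)}\Big[\Gamma+O\big(\sqrt\delta\,(1+t-s)e^{C\delta(t-s)}\big)\Big].\tag{A.6}$$

In both regimes, (A.6) gives $\int_0^t|k_\alpha(t,s)|\,ds\le\Gamma\phi(t)+o(1)$. In the lower regime it gives $k_\alpha=(1+o(1))\Gamma e^{-\rho(t-s)}>0$ uniformly.

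*Proof.* **The kernel.** Here $\beta\omega\le C\delta$. By (A.4), the operator norm of $e^{\rho(t-s)}P(t,s)-I$ with respect to $V$ is at most $e^{C\delta(t-s)}-1$. In the upper regime $\rho=1$, and in the lower regime $\delta t_1\to0$. So $\|P\|_{\rm op},\|J\|_{\rm op}\lesssim1$.

Let $Y\in\{X^\circ(s),\mathbf1_B\}$ and $v=M(Y)\mathbf e_\alpha$. Since $\alpha\in A$, we have $V(v)\le C$ and $(M_0v)_\alpha=\Gamma+O(1/\lambda)$. Apply the first part of (A.4) to $P(t,s)v$. This shows that $(J(t,s)v)_\alpha$ has the form (A.6), and hence so does $k_\alpha$.

**Gaussian estimates.** Condition on $z$ and on the entries of $G$ at profiles not containing $\alpha$. This fixes $X^\circ$, the rows of $P$ in $B$, and every row $b\ne\alpha$ of $J$. The vector $M(Y)\mathbf e_\alpha$ is then centred Gaussian, with covariance at most $CI/N$ when $Y$ is bounded. Likewise, $g_\alpha(X^\circ)-g_\alpha(\mathbf1_B)$ is centred Gaussian, with standard deviation at most $C\|X^\circ-\mathbf1_B\|$.

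W.h.p. each variable on the left below is at most $C\sqrt{\ln N}$ times its conditional standard deviation, simultaneously for all indices and all times in a grid of mesh $N^{-5}$. On a tame interval their time derivatives are at most $N$. Thus, on the whole interval,
$$\begin{aligned}|(P(t,s)M(Y)\mathbf e_\alpha)_b|&\lesssim N^{-1/2}&&(b\in B),\\|(J(t,s)M(Y)\mathbf e_\alpha)_b|,\ |M(Y)_{b\alpha}|&\lesssim N^{-1/2}&&(b\ne\alpha),\\|g_\alpha(X^\circ(t))-g_\alpha(\mathbf1_B)|&\le C\ell/\lambda.\end{aligned}\tag{A.7}$$
The last line and the kernel estimate give $|\eta_\alpha|\le\lambda^{-1/2}$.

**The remainder.** Put $Q=N^{1/25}\ge N^\theta\,\#L$. Work up to the first time at which $|\Delta|_\infty=1$ or $|\Delta-\hat\Delta|=N^{-1/3}$. Until then $|X_L|_1\le CQ$, so (A.7) gives $|\hat\Delta|_\infty\lesssim Q/\sqrt N$. Hence $|\Delta|\lesssim Q$ and $|\Delta|_4^2\lesssim Q^2/\sqrt N$.

The second-order Taylor remainder of $\operatorname{sm}_B$ is $\tilde O(|\Delta|_4^2)$. Including $L$ in the normalisers changes $X_B$ by $O(Q/\sqrt N)$. Therefore
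$$X=X^\circ+D\Delta+X_L+\tilde O(Q^2/\sqrt N).$$
By (A.2),
$$\begin{aligned}g(X)-g(\mathbf1_{B\cup L})={}&g(X^\circ)-g(\mathbf1_B)+MD\Delta\\&+MX_L-M(\mathbf1_B)\mathbf1_L+\tilde O(Q^2/\sqrt N).\end{aligned}\tag{A.8}$$

The $B$-coordinates of (A.8) show that $\Delta-\hat\Delta$ solves the linear system with forcing $\tilde O(Q^2/\sqrt N)$. So $|\Delta-\hat\Delta|$ and $|\Delta|_\infty$ are both $\lesssim N^{-0.42}$, and the stopping time is never reached.

Now take coordinate $\alpha\in L$ of (A.8) and replace $\Delta$ by $\hat\Delta$. We have $M_{\alpha\alpha}=0$, and by (A.7) the other actions of $L$ contribute $\tilde O(Q/\sqrt N)$. Finally, $X_\alpha=e^{u_\alpha}/Z^\circ+\tilde O(N^{\theta-0.42})$. This proves (A.5). ∎

**Lemma 5.** *W.h.p. the $S^c$-game satisfies $|(u-\bar u)_{S^c}|_\infty<\delta/2$ on $[0,t_1]$.*

*Proof.* Suppose that the bound is first reached at time $t_0$, by action $b$. Apply Lemma 4 with $L=\{b\}$. While the game without $b$ is tame, it stays within $N^{-1/3}$ of the $S^c$-game. It is therefore tame on all of $[0,t_0]$. Integrating (A.5) gives
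$$|u_b-\bar u_b|\le1/\ln N+C\lambda^{-1/2}+C\beta^2\lambda^{2-2\kappa}=O(\delta^2),$$
a contradiction. ∎

From now on $(B,L)=(S^c,S)$. Let $\tau$ be the first time at which some $u_\alpha$ with $\alpha\in S$ reaches $\theta\ln N$ in the full game. Lemma 4 applies on $[0,\min(\tau,t_1)]$, and (A.6) and (A.7) hold up to $t_1$.

## A.4 Convergence above the threshold

*Proof of Theorem 1(a).* Here $\rho=1$, $\beta^2\Gamma e^{u_*}\le1$ and $\beta\ell\le u_*-1-\varepsilon+o(1)$. Suppose that $\alpha$ is the first action of $S$ to reach $u_*-\varepsilon/2$, at a time at most $t_1$. At that time (A.5) gives
$$\dot u_\alpha\le-1-\varepsilon/2+e^{-\varepsilon/2}+o(1)<0,$$
which is impossible.

So on $[0,t_1]$ we have $u_\alpha<u_*-\varepsilon/2$ on $S$, and $|u_\alpha-\bar u_\alpha|\le\delta/2+N^{-1/3}$ off $S$. The full game is thus $\Lambda$-tame, with room to spare, for $\Lambda=e^{u_*-\varepsilon/4}$. For this value, $\beta\omega\le e^{-\varepsilon/8}$.

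The velocity $v=\dot u$ satisfies $\dot v=-v+\beta M(X)D(X)v$. By (A.4), $V(\dot u(t))\le Ne^{-ct}$ for as long as the game is $\Lambda$-tame. Since $t_1=\ln^2N$, neither $u$ nor $\bar u$ can move by more than $1/N$ after $t_1$ while tameness lasts. Hence tameness lasts forever, and $u$ converges.

The limit is a fixed point, and (A.4) shows that it is linearly stable. The bounds on the probabilities follow from tameness and (A.3). Lemma 2(ii) bounds each payoff by $C\sqrt N\prod_j|x^j|\le CN^{-(p-1)/2}$. ∎

## A.5 Escape of one action below the threshold

In the rest of the Appendix we are in the lower regime. Thus $\beta=1/\lambda$, $\beta^2\Gamma=e^{-u_*}$ and $e^{t_1}\le\lambda$. Integrating (A.5) gives, for $\alpha\in S$ and $t\le\min(\tau,t_1)$,
$$u_\alpha(t)=\beta z_\alpha\phi(t)+o(1)+(1+o(1))\int_0^t(t-s)e^{-\rho(t-s)}e^{u_\alpha(s)-u_*}ds.\tag{A.9}$$
In particular, $u_\alpha\ge-1$.

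**Lemma 6.** *W.h.p. $\tau\le t_1-\kappa/4$.*

*Proof.* We first use the test-function method for blow-up (Mitidieri and Pohozaev 2001). Suppose that $y$ is continuous on $[0,\Theta]$ and
$$y(t)\ge b+f(t),\qquad f(t)=\int_0^t(t-s)e^{-(t-s)}e^{y(s)}ds.$$
Then $f''+2f'+f\ge e^{b+f}$ and $f(0)=f'(0)=0$. Put
$$\psi=(\Theta-t)^4,\qquad\mu=1+\frac8{\Theta-t}+\frac{12}{(\Theta-t)^2}.$$
Multiplying by $\psi$ and integrating by parts gives $\int\psi\,(\mu f-e^{b+f})\ge0$. Since $\mu f-e^{b+f}\le\mu(\ln\mu-1-b)$, we obtain
$$1+b\le\Xi(\Theta):=\frac{\int_0^\Theta\psi\mu\ln\mu}{\int_0^\Theta\psi\mu}.$$
The function $\Xi$ is finite, and $\Xi(\Theta)=O(1/\Theta)$ as $\Theta\to\infty$.

Suppose that $\tau>t_2:=t_1-\kappa/4$. Choose $\alpha$ with $z_\alpha\ge\ell-1$. By (A.9), the bound above applies on any interval $[t_0,t_2]$ to $y=u_\alpha-u_*-o(1)$. It gives
$$(u_*-1)(\phi(t_0)-1)\le\Xi(t_2-t_0)+o(1).$$

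If $\phi(t_1)=1+\kappa$, take $t_0=t_1-\kappa/2$. Then $\phi(t_0)\ge1+\kappa/2$, so the left side diverges while the right side is bounded.

Otherwise $t_1=\sqrt{u_*}$, and we take $t_0=t_1/2$. Since $\rho\le1-\varepsilon/\ln\ln N$, we have $\phi(t_0)\ge1+\varepsilon/\ln\ln N-2e^{-t_1/3}$. The left side is then at least $\varepsilon-o(1)$, while the right side tends to zero. Both cases are contradictory. ∎

**Lemma 7.** *W.h.p. only one action of $S$ reaches $\theta'\ln N$ during $[0,\tau]$.*

*Proof.* **Sensitivity to the field.** Let $U$ and $\tilde U$ solve (A.5) on $[0,t_0]$, where $t_0\le t_1$, with the same $\eta$, $k$ and initial value. Their error terms may differ, and their fields are $0<z<\tilde z\le\ell$. Suppose that both are at most $\theta\ln N$ throughout and that $U(t_0)\ge\theta'\ln N$. We claim that
$$\tilde z-z\le N^{-\theta'/500}.\tag{A.10}$$

Put $E=e^{U-u_*}$ and $W(t)=\int_0^te^{-\rho(t-s)}E(s)\,ds$. Then $\dot W\le E$ and
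$$W/2-C\ln N\le\dot U\le2W+C\ln N.$$
Consequently $\frac d{dt}(W^2/4-E)\le CE\ln N$. Since $\int_0^tE\le\lambda W(t)$, we get $W^2\le4E+C\lambda W\ln N$. Hence
$$\dot U\le4\sqrt E+\ln^2N.$$

For each integer $j\in[\frac12\theta'\ln N,\ \theta'\ln N-1]$, let $I_j$ end at the first visit of $U$ to $j+1$ and begin at its last previous visit to $j$. These intervals have disjoint interiors. On $I_j$ we have $E\ge E_j:=e^{j-u_*}$, and the length of $I_j$ is at least $1/(7\sqrt{E_j})$. The bound on $\dot U$ also shows that the first interval begins after time $1/(4\ln^2N)$.

Suppose that (A.10) fails, and put $d=e^{\rho t}(\tilde U-U)$. While $d\ge0$, subtracting the two equations gives
$$\dot d\ge\tfrac12\beta(\tilde z-z)+\tfrac12\int_0^tE(s)d(s)\,ds.$$
So $d$ is increasing, and across each $I_j$ it grows by a factor of at least $197/196$. Therefore $d(t_0)\gtrsim(\tilde z-z)N^{\theta'/400}$. But $d(t_0)\le\lambda\ln N$, a contradiction.

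**Anti-concentration.** Condition on $G$, on $S$, and on all fields except those of two actions $\alpha,\alpha'\in S$. The functions $\eta$ and $k$ are now fixed. The pair $(z_\alpha,z_{\alpha'})$ has conditional density at most $C\ell^2$.

Let $\mathcal B\subset[0,\ell]^2$ be the set of pairs for which Lemmas 2–6 hold and both actions reach $\theta'\ln N$ by time $\tau$. Suppose that $\mathcal B$ contains $(z_\alpha,z_{\alpha'})$ and $(z_\alpha+s,z_{\alpha'}-s)$ with $s>0$. Let $\tau$ and $\tilde\tau$ be their stopping times.

If $\tau\le\tilde\tau$, apply (A.10) to $\alpha$. Otherwise apply it to $\alpha'$, with the two systems exchanged. In either case $s\le N^{-\theta'/500}$. So $\mathcal B$ has area at most $C\ell N^{-\theta'/500}$. There are at most $N^{8\kappa}=N^{\theta'/1250}$ pairs of actions, and a union bound finishes the proof. ∎

## A.6 The runaway

Let $\alpha$ be the action with $u_\alpha(\tau)=\theta\ln N$, and say it belongs to player 1. The probabilistic estimates below are taken simultaneously over all possible $\alpha\in S$. Put
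$$\nu=N^{-\theta/2},\qquad Q_1=N^{2\theta'},\qquad w(t)=\beta\int_0^tX_\alpha(s)\,ds,\qquad Y=X-X_\alpha\mathbf e_\alpha.$$
Write $m(\cdot)=M(\cdot)\mathbf e_\alpha$. By multilinearity, $g(X)=g(Y)+X_\alpha m(Y)$, and so
$$\dot\Delta=-\rho\Delta+\beta\,[g(Y)-g(X^\circ)-g(\mathbf1)+g(\mathbf1_B)]_B+\dot w\,m(Y)_B.\tag{A.11}$$
Here $|g(\mathbf1)-g(\mathbf1_B)|\le Q_1$. The map $m$ vanishes on player 1's coordinates and does not depend on them. On bounded vectors it has norm at most $C$ and is $C/\sqrt N$-Lipschitz.

**Lemma 8.** *W.h.p. there is a time $\tau'<t_1$ with $x_\alpha(\tau')\asymp N^{-\theta}$. At some time $\tau''<\tau'$ with $\tau'-\tau''\lesssim N^{-(1-\theta)/2}$, we have $x_\alpha(\tau'')\le x_\alpha(\tau')/4$.*

*Proof.* **Step 1: the response of the other players.** For $r\in[0,t_1]$, let $\Psi_r(v)=\operatorname{sm}_B(u^\circ(r)+[v])$, where $[v]$ clips each coordinate to $[-1,1]$. This map takes bounded values and has Lipschitz constant $\lesssim1$. For $0\le w\le N^{1/2-\theta/3}$, define $\Phi_r(w)$ by
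$$\Phi_r'=m(\Psi_r(\Phi_r))_B,\qquad\Phi_r(0)=0.$$
We claim that w.h.p., uniformly in $r$ and $w$,
$$|m(\Psi_r(\Phi_r(w)))|_\infty\lesssim N^{-1/2}.\tag{A.12}$$

Fix an action $b$ of another player. Let $\Phi^b_r$ be the same flow after the entries at profiles containing both $\alpha$ and $b$ are set to zero. The vector $Y'=\Psi_r(\Phi_r^b(w))$ is independent of those entries. So $m_b(Y')$ is conditionally centred Gaussian with variance at most $C/N$. The grid argument of Lemma 4 gives $|m_b(Y')|\lesssim N^{-1/2}$ uniformly.

At $\Phi_r^b$, the two vector fields differ by at most
$$|m_b(Y')|+|m(Y')-m(Y'-Y'_b\mathbf e_b)|\lesssim N^{-1/2}.$$
Their Lipschitz constants are also $\lesssim N^{-1/2}$. Grönwall's inequality gives $|\Phi_r-\Phi_r^b|\le1$, which proves (A.12).

Consequently $|\Phi_r(w)|_\infty\lesssim w/\sqrt N$, and the clipping is inactive. Also $|\Phi_r(w)|\le Cw$. Taylor expansion gives
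$$\begin{aligned}\Phi_r(w)&=w\,(M(r)\mathbf e_\alpha)_B+\tilde O(w^2/\sqrt N),\\\Psi_r(\Phi_r(w))&=X^\circ(r)+wD(r)M(r)\mathbf e_\alpha+\tilde O(w^2/\sqrt N).\end{aligned}\tag{A.13}$$

**Step 2: a stopping time.** On $[0,\tau]$, (A.5) gives $\dot u_\alpha\lesssim1+w(\tau)$. Hence
$$N^\theta-2\le\int_0^\tau e^{u_\alpha}\dot u_\alpha\lesssim(1+w(\tau))\,w(\tau).$$
Thus $N^{\theta/2}\lesssim w(\tau)\lesssim N^\theta$, the upper bound being immediate from the definition. Equation (A.9) gives $\int_0^\tau w\lesssim1$. By (A.5) it follows that $\dot u_\alpha(\tau)=(1+o(1))\beta\Gamma w(\tau)$.

Let $[\tau,\tau']\subset[\tau,t_1]$ be the maximal interval on which

1. $|\Delta|_\infty\le1$, and $|u_b-u_b(\tau)|\le1$ for $b\in S\setminus\{\alpha\}$;
2. $\frac12\le\dot u_\alpha/(\beta\Gamma w)\le2$;
3. $u_\alpha\le(1-\theta)\ln N$.

On this interval the normalisers are $\asymp1$ and $Y$ is bounded. By Lemma 7, $|Y_S|_1\le Q_1$. Condition 2 gives $\frac d{dt}e^{u_\alpha}\asymp\frac d{dt}w^2$. Integrating this relation and condition 2 itself, we obtain
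$$X_\alpha\lesssim w^2,\qquad1/\nu\lesssim w\lesssim\nu\sqrt N,\qquad\int_0^{\tau'}w\lesssim1,\qquad\tau'-\tau\lesssim\nu.\tag{A.14}$$
In particular $\tau'<t_1$, by Lemma 6.

**Step 3: comparison in Euclidean norm.** Fix $r\in[\tau,\tau']$. For $t\in[\tau,r]$, put $\zeta(t)=\Delta(t)-\Phi_r(w(t))$. We will use
$$\int_0^r(r-s)\,dw(s)=\int_0^rw\lesssim1.$$
Lemmas 4 and 7 give
$$\Delta(\tau)=\int_0^\tau(P(\tau,s)M(s)\mathbf e_\alpha)_B\,dw(s)+\tilde O(Q_1).$$
Since $|\dot u^\circ|\lesssim\sqrt N$, we have $|P(\tau,s)M(s)\mathbf e_\alpha-M(r)\mathbf e_\alpha|\lesssim r-s$. With (A.13), this gives $|\zeta(\tau)|\lesssim Q_1$.

At time $t$,
$$Y=\Psi_t(\Delta)+O(Q_1)+O(X_\alpha/\sqrt N).$$
The last term comes from player 1's normaliser, so it does not affect $m(Y)$. Also,
$$|\Psi_t(\Delta)-\Psi_r(\Phi_r(w))|\lesssim|\zeta|+\sqrt N\,(r-t).$$
Equation (A.11) now yields
$$|\dot\zeta|\lesssim|\zeta|+w+Q_1+\dot w\Big(\frac{|\zeta|+Q_1}{\sqrt N}+r-t\Big).$$
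By (A.14) and Grönwall's inequality, $|\zeta(r)|\lesssim Q_1$.

**Step 4: coordinatewise bounds.** At time $r$, combine Step 3 with (A.2) and (A.12)–(A.14):
$$|m(Y)|_\infty\lesssim Q_1/\sqrt N,\qquad g(Y)=g(X^\circ)+wJ(r,r)M(r)\mathbf e_\alpha+\tilde O(Q_1\nu w).$$
By (A.6) and (A.7), coordinate $\alpha$ of $J(r,r)M(r)\mathbf e_\alpha$ is $\Gamma+o(1)$, and every other coordinate is $\tilde O(N^{-1/2})$. Therefore $\dot u_\alpha=(1+o(1))\beta\Gamma w$.

Moreover, $|\dot\Delta_b|$ for $b\in B$ and $|\dot u_b|$ for $b\in S\setminus\{\alpha\}$ are all $\lesssim Q_1(\nu w+\dot w/\sqrt N)$. The integral of this bound over $[\tau,\tau']$ is $\lesssim Q_1\nu$, a negative power of $N$.

As $r$ was arbitrary, conditions 1 and 2 are strict at $\tau'$. So $u_\alpha(\tau')=(1-\theta)\ln N$, and $x_\alpha(\tau')\asymp N^{-\theta}$.

Finally, $X_\alpha\asymp e^{u_\alpha}$ and $\dot u_\alpha\gtrsim\sqrt{X_\alpha}$. Take $\tau''$ to be the time at which $u_\alpha$ is a large constant below its final value. ∎

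Since $\theta<\varepsilon$ and $\beta t_1\to0$, Lemma 8 proves the first assertion of Theorem 1(b).

*Proof of the assertion for $p=2$.* Now $m=M_0\mathbf e_\alpha$ is a constant vector. Write $\alpha=(1,a)$. For an action $b$ of player 2, $m_b=\gamma_b/\sqrt N$ with $\gamma_b=G(a,b)_2$. Put $K_0=2/\varepsilon$, $\sigma_0^2=10K_0/\Gamma$ and $\Psi(t,w)=\operatorname{sm}_B(u^\circ(t)+wm)$.

For $w=\sigma\sqrt N$ with $\sigma\le\sigma_0$, and an action $a'$ of player 1,
$$g^1_{a'}(\Psi(t,w))=\sqrt N\,\frac{\sum_bG(a',b)_1X_b^\circ e^{\sigma\gamma_b}}{\sum_bX_b^\circ e^{\sigma\gamma_b}}.$$
Condition on $z$ and on the entries not containing $\alpha$. Both sums then have independent terms, and each fixed moment of a term is $\lesssim1$. The denominator has mean $Ne^{\sigma^2/2}$. The numerator has mean $e^{\sigma^2/2}\sqrt N\,g^1_{a'}(X^\circ)$ if $a'\ne a$, and $e^{\sigma^2/2}N\Gamma\sigma$ if $a'=a$.

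Apply Rosenthal's inequality with a large fixed moment, and use a grid in $(t,\sigma)$. W.h.p. all these sums are within $N^{1/2+\theta'}$ of their means. Hence, uniformly,
$$|g(\Psi(t,w))-g(X^\circ(t))-\Gamma w\,\mathbf e_\alpha|_\infty\le Q_1.\tag{A.15}$$

Put $\zeta=\Delta-wm_B$. At time $\tau$ we have $|\zeta|\lesssim Q_1$ and $|\zeta|_\infty=o(1)$. Continue from $\tau$ for as long as $t\le t_1$, condition 2 holds, and
$$|\zeta|\le Q_1^2,\qquad|\zeta|_\infty\le\sqrt{\ln N},\qquad w\le\sigma_0\sqrt N,\qquad e^{u_\alpha}\le K_0N,$$
$$|u_b-u_b(\tau)|\le\tfrac12\theta'\ln N\quad(b\in S\setminus\{\alpha\}).$$
As before, $\int w\lesssim1$ and the interval has length $\lesssim\nu$.

On this interval, the sum of $e^{u}$ over player 1's other actions is $(1+o(1))N$. So $X_\alpha\le2e^{u_\alpha}$, and condition 2 gives $w^2\le9K_0N/\Gamma<\sigma_0^2N$.

The logits in $B$ stay within $O(\sqrt{\ln N})$ of $u^\circ$, and there $\operatorname{sm}_B$ is $N^{o(1)}$-Lipschitz. Thus
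$$|\Psi(t,w)-X^\circ|\le N^{o(1)}w,\qquad|Y-\Psi(t,w)|\le N^{o(1)}Q_1^2+CX_\alpha/\sqrt N.$$
The last term lies in player 1's coordinates and does not enter $g_\alpha$. By (A.11) and (A.15),
$$|\dot\zeta|\le N^{o(1)}(w+Q_1^2)+C\dot w/\sqrt N,\qquad|\dot\zeta|_\infty\le N^{o(1)}Q_1^2+C\dot w/\sqrt N.$$
So $\zeta$ changes by $N^{o(1)}$ in Euclidean norm and by $O(1)$ in each coordinate.

The same coordinate bound applies to $u_b-wm_b$ for $b\in S\setminus\{\alpha\}$. These logits therefore change by $O(\sqrt{\ln N})$. Finally,
$$\dot u_\alpha=\beta\Gamma w+O(N^{o(1)}Q_1^2)=(1+o(1))\beta\Gamma w.$$
Only the condition $e^{u_\alpha}\le K_0N$ can end the interval. At its end, $x_\alpha=K_0/(K_0+1)+o(1)\ge1-\varepsilon$. ∎

## A.7 Identical payoffs

Let $\Gamma=p-1$, and write $\Pi(\cdot)$ for the common $p$-linear payoff. Define
$$F(x)=N^{(p-1)/2}\,\Pi(x)-T\sum_{\alpha\in\mathcal I}x_\alpha\ln(Nx_\alpha).$$
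The sum is non-negative. Q-Learning is a gradient flow of $F$ for the metric $\sum_\alpha dx_\alpha^2/x_\alpha$. In the time of (A.1),
$$\dot F=\frac1\beta\sum_\alpha\frac{\dot x_\alpha^2}{x_\alpha}=\frac4\beta\sum_\alpha\Big(\frac d{dt}\sqrt{x_\alpha}\Big)^2.$$
Initially $F\ge-C$. By Lemma 8 and the Cauchy–Schwarz inequality, $F$ increases by $\gtrsim N^{1/2-3\theta/2}$ on $[\tau'',\tau']$. Since $\theta\le1/30$, at all later times
$$N^{(p-1)/2}\,\Pi(x)\ge N^{1/3}.\tag{A.16}$$

For $T>0$ the logits are bounded, so the trajectory stays in a compact subset of the interior. There $F$ is analytic. We use two standard facts.

- A relatively compact trajectory of an analytic gradient flow converges to a critical point (Łojasiewicz 1984).
- For a $C^1$ map with nonsingular differential, consider the fixed points having an eigenvalue of modulus greater than one. The starts that converge to such points form a null set (Lee et al. 2019).

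Apply the second fact to the time-one map. As the start has a density, the limit is almost surely a QRE at which the Hessian of $F$ is negative semidefinite on the tangent space. Theorem 2 therefore follows from the next proposition. Its constants depend only on $p$.

**Proposition 9.** *W.h.p. the following holds for all $0<T\le\sqrt{\ln N}$. Every QRE that satisfies (A.16) and has negative semidefinite Hessian has the two properties in Theorem 2.*

*Proof.* Let $\xi^1,\xi^2$ be vectors with zero sum. The Hessian condition gives
$$|\Pi(\xi^1,\xi^2,x^3,\dots,x^p)|\le\tilde T\Big(\sum_a\frac{(\xi^1_a)^2}{x^1_a}\Big)^{1/2}\Big(\sum_b\frac{(\xi^2_b)^2}{x^2_b}\Big)^{1/2},\tag{A.17}$$
and likewise for any other pair of players.

Put $d_i=|x^i|^{-2}\in[1,N]$. Lemma 2(ii) and (A.16) give
$$\prod_i(N/d_i)\ge cN^{2/3}.\tag{A.18}$$

**Step 1: two uniform estimates.** We use the following deviation inequality (Vershynin 2018, Theorem 11.1.5, combined with Gaussian concentration). Let $W$ be a standard Gaussian matrix and $\mathcal T$ a set of unit vectors. Let $f$ be positively homogeneous and subadditive, with $f(y)\le b|y|$. Then, with probability at least $1-e^{-s^2/2}$,
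$$\sup_{v\in\mathcal T}|f(Wv)-\mathbb Ef(Wv)|\le b\,(C\gamma(\mathcal T)+s).\tag{A.19}$$
Here $\gamma(\mathcal T)=\mathbb E\sup_{v\in\mathcal T}|\langle\mathsf g,v\rangle|$ for a standard Gaussian vector $\mathsf g$.

For an integer $d$, take $\mathcal T$ to consist of tensor products of unit vectors with $\ell^1$ norm at most $\sqrt d$. Each factor lies in twice the convex hull of the $d$-sparse unit vectors (Plan and Vershynin 2013). Multilinearity and a net give $\gamma(\mathcal T)\le C\sqrt{d\ln N}$. The vector $x^j/|x^j|$ is an admissible factor when $d_j\le d$.

W.h.p. the following two statements hold for all integers $d\le N$ and all orderings of the players.

**(F1)** *At a QRE with $d_j\le d$ for all $j\ne i$, all but $\lesssim d$ actions of player $i$ have probability at most $\exp(-\sqrt{N/d}/(2\ln N))$.*

To prove this, let $f_n$ be the average of the $n$ largest coordinates, for which $b=n^{-1/2}$. For a standard Gaussian vector in $\mathbb R^N$ and large $k=\lfloor N/n\rfloor$,
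$$\mathbb Ef_n\ge\sqrt{2\ln k}-\frac{C\ln\ln k}{\sqrt{\ln k}}.$$
This follows by taking the maximum in each of $n$ disjoint groups. For every $n$, exponential moments give $\mathbb Ef_n\le\sqrt{2\ln(N/n)}$.

Take $n=\lceil d\ln^3N\rceil$ and $n'=n\lceil\ln N\rceil^{C'}$, with $C'$ a large integer. If $n'>N$, there is nothing to prove. Otherwise the two bounds give $\mathbb Ef_n-\mathbb Ef_{n'}\ge1/\sqrt{\ln N}$. With $s=C\sqrt{\ln N}$, the deviations in (A.19) are $O(1/\ln N)$.

So all but $n'$ actions have payoff at least $\frac12d^{-(p-1)/2}/\sqrt{\ln N}$ below the best. The QRE equation gives (F1).

**(F2)** *Let $d\ge\ln^2N$, and suppose $d_r\le d$ for $r\ge3$. Let $I_1,I_2$ be action sets of players 1 and 2, of sizes $n_1,n_2\ge d/8$. Centre the rows and columns of the $I_1\times I_2$ block of $\Pi(\cdot,\cdot,x^3,\dots,x^p)$. Its Frobenius norm is then at least $\frac12\sqrt{n_1n_2}\prod_{r\ge3}d_r^{-1/2}$.*

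To prove this, let $f$ be that Frobenius norm. Then $b=1$ and $\mathbb Ef=(1-o(1))\sqrt{n_1n_2}$. Taking $s=C\sqrt{(n_1+n_2)\ln N}$ allows a union bound over $I_1,I_2$. The deviation in (A.19) is $o(\sqrt{n_1n_2})$.

**Step 2: polylogarithmically many survivors.** Order the players so that $d_1\ge d_2\ge\dots\ge d_p$. Suppose that $d_2\ge\ln^2N$, and put $d=\lceil d_2\rceil$.

For $i=1,2$, any set of at most $d_2/4$ actions carries probability at most $1/2$, by Cauchy–Schwarz. Compare the remaining ordered probabilities with the harmonic series. There is an $n_i\ge d_2/4$ such that $n_i$ actions of player $i$ each have probability at least $1/(2n_i(1+\ln N))$.

Apply (F2) to these sets. The centred block has operator norm at least
$$\tfrac12\sqrt{\max(n_1,n_2)}\prod_{r\ge3}d_r^{-1/2}.$$
By (A.17), its operator norm is at most $2\tilde T(1+\ln N)\sqrt{n_1n_2}$. Therefore
$$\min(n_1,n_2)\prod_{r\ge3}d_r\gtrsim N^{p-1}.$$
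Each of the $p-1$ factors is at most $N$, so each is $\gtrsim N$.

In particular, $\gtrsim N$ actions of player 1 have probability at least $N^{-2}$. By (F1), this forces $d_2\gtrsim N$. Thus every $d_i\gtrsim N$, contradicting (A.18).

Hence $d_2<\ln^2N$. Applying (F1) to player 1 gives $d_1\lesssim1$. Now apply (F1) to every player. Each player has $\lesssim1$ actions that carry all but $e^{-N^{1/3}}$ of the probability.

**Step 3: boundedly many heavy actions for all but one player.** Call an action *heavy* if its probability is at least $N^{-1/8}$. Let $k_i\lesssim1$ be the number of heavy actions of player $i$. Reorder the players so that $k_1\ge k_2\ge\dots\ge k_p$.

A *$k$-approximant* is a non-negative vector with at most $k$ nonzero entries, all multiples of $1/N$, whose sum lies in $[\frac12,1]$. There are at most $N^{2k}$ of them, and each has norm at least $1/(2\sqrt k)$.

Rounding down the heavy part of $x^i$ gives a $k_i$-approximant $y^i$ with $|x^i-y^i|_1\lesssim N^{-1/8}$. Replacing strategies by these approximants changes payoffs by $\lesssim N^{-1/8}$.

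Let $k=k_2$. For each of players 1 and 2, choose $\lfloor k/2\rfloor$ disjoint pairs of heavy actions. By (A.17), all the resulting $\lfloor k/2\rfloor^2$ numbers
$$\Pi(\mathbf e_a-\mathbf e_{a'},\ \mathbf e_b-\mathbf e_{b'},\ y^3,\dots,y^p)$$
have absolute value at most $N^{-1/9}$.

For fixed pairs and approximants, these numbers are independent Gaussians with standard deviation $\gtrsim1$. The event therefore has probability at most $N^{-\lfloor k/2\rfloor^2/10}$. There are at most $N^{2pk}$ choices. A union bound shows that w.h.p. $k_2\le K_1$, for a constant $K_1=K_1(p)$.

**Step 4: near-ties and the payoff.** The maximum of $N$ independent standard Gaussians lies in $[\sqrt{\ln N},\ln N]$, except with probability smaller than every power of $1/N$. Put $\iota=N^{-1/10}$. We claim that, for fixed $r$, the $r$ largest lie within $\iota$ of each other with probability $\lesssim\iota^{r-1}$.

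Consider an interval $[y,y+2\iota]$ with $y\in\iota\mathbb Z\cap[0,\ln N]$, and let $\pi$ be the Gaussian mass above it. The interval itself has mass $\lesssim\iota\pi$. The probability that $r$ variables lie in it and none lies above it is therefore
$$\lesssim\iota^r\binom Nr\pi^r(1-\pi)^{N-r}\le\iota^r.$$
Summing over $y$ proves the claim.

Fix a constant $k$, and put $r=20pk+20$. Against fixed $k$-approximants, a player's $N$ payoffs are independent centred Gaussians with a common standard deviation of at least $c_k>0$. Take a union bound over all approximants. W.h.p. the best payoff is always at least $c_k\sqrt{\ln N}$, and all but $r$ actions fall short of it by at least $c_k\iota$.

Now suppose that each opponent of player $i$ has at most $k$ heavy actions. Then $\max_aR^i_a(x)\ge\frac12c_k\sqrt{\ln N}$, and all but $r$ actions fall short of this maximum by at least $N^{-1/9}$. Their total probability is at most
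$$N\exp(-N^{-1/9}/\tilde T)\le\exp(-N^{1/3}).$$

Apply this first to player 1, with $k=K_1$. It shows that $k_1$ is bounded by a constant. Applying it again to every player gives the first property of Theorem 2.

Finally, at a QRE the expected payoff is at least $\max_aR^i_a(x)-\tilde T\ln N$. This gives the second property. ∎
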